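\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{abstract}
This note decides whether incremental stability in some metric is the same as Euclidean incremental stability in some coordinates. For inputs in a compact set, and in every dimension, three properties are shown to be equivalent: incremental global asymptotic stability in a complete metric inducing the usual topology; uniform convergence; and incremental global asymptotic stability in the Euclidean norm after a global smooth change of the state coordinates. An exponential version preserves the rate. For incremental input-to-state stability, the equivalence between metrics and coordinates fails in every dimension $n\geq4$.
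\end{abstract}

\title[Incremental stability in suitable coordinates]{With bounded inputs, incremental asymptotic stability in a complete metric is Euclidean in suitable coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Control Systems and Stability Notions}

\subsection{Notation}
We write $\R_0^+=[0,\infty)$, $\Vert\cdot\Vert$ for the Euclidean norm, and $\Vert\cdot\Vert_\infty$ for the essential supremum. Smooth means $C^\infty$, and all diffeomorphisms and isotopies are smooth. The class $\mathcal K_\infty$ consists of the homeomorphisms of $\R_0^+$. The class $\mathcal{KL}$ consists of the continuous functions $\beta(\rho,t)$ that are of class $\mathcal K_\infty$ in $\rho$ and decrease to zero in $t$.

A metric $\dd$ on $\R^n$ is \emph{admissible} if it is complete and induces the Euclidean topology. Complete Riemannian distances are admissible. So is every continuous metric with $\dd(\cdot,0)$ radially unbounded, since its closed balls are compact. A homeomorphism $\phi$ of $\R^n$ defines the admissible metric
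\[
\dd_\phi(x,x')=\Vert\phi(x)-\phi(x')\Vert .
\]
For a locally Lipschitz map $F$ we put $\lip F(y)=\limsup_{y'\to y}\Vert F(y')-F(y)\Vert/\Vert y'-y\Vert$. If $\lip F\leq C$ along a segment, then $F$ is $C$-Lipschitz on that segment.

We obtain $\mathcal{KL}$ bounds from the following criterion. Consider a family of functions $\delta:\R_0^+\to\R_0^+$, and suppose that for all $\rho,\eps>0$ there is $C$ such that every member satisfies
\begin{equation}\label{KL}
\delta(0)\leq\rho\quad\Longrightarrow\quad\delta(t)\leq\max\{\eps,\,Ce^{-t}\delta(0)\}\quad\text{for all }t\geq0 .
\end{equation}
The family is then uniformly bounded, stable and attractive. The usual construction \cite[Proposition 2.5]{LSW} gives one $\beta\in\mathcal{KL}$ with $\delta(t)\leq\beta(\delta(0),t)$ for all its members.

\subsection{Control Systems}

\begin{definition}
A control system $\Sigma=(\R^n,\U,\mathcal U,f)$ consists of:
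\begin{itemize}
\item the state space $\R^n$ and a nonempty closed input set $\U\subseteq\R^m$;
\item the set $\mathcal U$ of measurable, locally essentially bounded maps $\R\to\U$;
\item a continuous map $f:\R^n\times\U\to\R^n$ that is Lipschitz in the state, uniformly in the input, on each compact subset of $\R^n\times\U$.
\end{itemize}
\end{definition}

For compact $\U$ this is the class studied by Zamani and Majumdar \cite{ZM}. The solution of $\dot\xi=f(\xi,\upsilon)$ with $\xi(0)=x$ is denoted by $\xi_{x\upsilon}$, and $\Sigma$ is \emph{forward complete} if all these solutions exist for all $t\geq0$. We set
\[
\mathcal R_t(K)=\{\xi_{x\upsilon}(t)\mid x\in K,\ \upsilon\in\mathcal U\},\qquad \mathcal R(K)=\bigcup_{t\geq0}\mathcal R_t(K).
\]
For a nonempty compact $\D\subseteq\U$, the system with inputs restricted to $\D$ is denoted by $\Sigma_\D$.

We use two results of Lin, Sontag and Wang \cite[Proposition 5.1 and Theorem 2]{LSW}. Both concern forward complete systems with compact $\U$.
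\begin{itemize}
\item[(F1)] The set $\bigcup_{0\leq t\leq T}\mathcal R_t(K)$ is bounded for every compact $K$ and every $T$.
\item[(F2)] Let $\mathcal A$ be nonempty, compact and forward invariant. Suppose that the Euclidean distance to $\mathcal A$ satisfies $\operatorname{dist}(\xi_{x\upsilon}(t),\mathcal A)\leq\beta(\operatorname{dist}(x,\mathcal A),t)$ for some $\beta\in\mathcal{KL}$. Then there is a smooth, radially unbounded $V\geq0$, vanishing exactly on $\mathcal A$, with $\frac{\partial V}{\partial x}f(x,u)<0$ for all $x\notin\mathcal A$ and $u\in\U$.
\end{itemize}

\subsection{Stability notions}

\begin{definition}[\cite{ZT}]\label{def:inc}
A forward complete system is $\delta_\exists$-GAS with the metric $\dd$ if some $\beta\in\mathcal{KL}$ satisfies
\begin{equation}\label{GAS}
\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))\leq\beta(\dd(x,x'),t).
\end{equation}
It is $\delta_\exists$-ISS with the metric $\dd$ if some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ satisfy
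\begin{equation}\label{ISS}
\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon'}(t))\leq\beta(\dd(x,x'),t)+\gamma(\Vert\upsilon-\upsilon'\Vert_\infty).
\end{equation}
In both cases $t\geq0$, $x,x'\in\R^n$ and $\upsilon,\upsilon'\in\mathcal U$ are arbitrary.
\end{definition}

With the Euclidean metric these are Angeli's incremental global asymptotic stability ($\delta$-GAS) and incremental input-to-state stability ($\delta$-ISS) \cite{An}. When $\dd=\dd_\phi$ we say that $\Sigma$ is $\delta$-GAS, or $\delta$-ISS, \emph{in the coordinates $\phi$}. For a diffeomorphism $\phi$, this means that the system satisfied by $y=\phi(x)$ has Angeli's property.

Angeli's notions depend on the coordinates. Definition \ref{def:inc} was introduced to remove this dependence, and its Lyapunov theory is the subject of \cite{ZM}. The metrics produced by the backstepping design for parametric-strict-feedback systems in \cite{ZT} have the form $\dd_\phi$, but a general metric is far from having that form. We ask whether general metrics describe any new systems, or only Angeli's systems written in unsuitable coordinates. The answer involves an older notion, which goes back to Demidovich.

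\begin{definition}[\cite{PWN}]
A forward complete system is uniformly convergent if for each bounded $\upsilon\in\mathcal U$ there are a trajectory $\bar\xi$, defined and bounded on $\R$, and $\beta_\upsilon\in\mathcal{KL}$ such that
\[
\Vert\xi(t)-\bar\xi(t)\Vert\leq\beta_\upsilon(\Vert\xi(t_0)-\bar\xi(t_0)\Vert,t-t_0)
\]
for all $t\geq t_0$ and all trajectories $\xi$ under $\upsilon$ starting at time $t_0$.
\end{definition}

R\"uffer, van de Wouw and Mueller \cite{RWM} showed that, for time-varying systems in fixed coordinates, neither of convergence and Euclidean incremental stability implies the other. They recovered the implications under additional hypotheses, such as compactness of an invariant set. The discrete-time counterpart is in \cite{TRK}.

The closest results on changes of coordinates concern equilibria. Gr\"une, Sontag and Wirth \cite{GSW} turn a robustly asymptotically stable equilibrium into an exponentially stable one, for $n\neq4,5$, by a homeomorphism that is a diffeomorphism off the equilibrium. Their estimate controls the distance to the equilibrium, not the distance between trajectories. Without inputs, Kvalheim and Sontag \cite{KS} obtain a topological conjugacy to $\dot y=-y$. Their conjugacy is built from the flow of a single vector field, and they note that it does not extend immediately to disturbances.

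Theorem \ref{thm:main} below shows that, for compact $\U$, the following coincide: $\delta_\exists$-GAS with an admissible metric, uniform convergence, and $\delta$-GAS in some smooth coordinates. The change of coordinates is global, adds no states, and depends on neither time nor input. Theorem \ref{thm:exp} is the exponential version. Theorem \ref{thm:iss} shows that for $\delta_\exists$-ISS, admissible metrics do describe new systems when $n\geq4$.

\section{Coordinates in Which Distant Trajectories Contract}

This section contains the geometric construction. Fix a smooth, radially unbounded $W:\R^n\to\R$ with $\min W<0$ and with no critical point in $\{W\geq0\}$. Fix also a function $L:\R^n\to[1,\infty)$ that is bounded on bounded sets.

\begin{definition}
A motion is a pair $(\xi,v)$ of locally Lipschitz curves in $\R^n$, defined on an interval, such that $W(\xi)\geq0$ and, almost everywhere,
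\[
\Vert\dot\xi\Vert\leq L(\xi),\qquad \tfrac{d}{dt}W(\xi)\leq-1/L(\xi),\qquad\Vert\dot v\Vert\leq L(\xi)\Vert v\Vert .
\]
\end{definition}

We regard $v(t)$ as a tangent vector at $\xi(t)$; later it will be a variation of a trajectory. We seek a diffeomorphism $\phi$ for which $D\phi(\xi)v$ decays exponentially along every motion outside a compact set.

The natural first attempt, in the spirit of \cite{GSW}, is to send the level sets of $W$ to rapidly growing spheres. However, neighbouring trajectories may cross the level sets at different speeds, and radial stretching amplifies this shear as much as it amplifies the contraction. The shear is harmless over a small patch that has first been magnified. We therefore extend $\phi$ over one small bump at a time, and rearrange the image inside very thin layers between successive bumps. The division into stages and local steps is reminiscent of Nash's scheme \cite{Na}.

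\subsection{A conical chart}
The flow of $\nabla W/\Vert\nabla W\Vert^2$ identifies $\{W\geq0\}$ with $M\times\R_0^+$, where $M=W^{-1}(0)$ is a compact manifold. We write its points as $(\theta,r)$, with $r=W$. These coordinates extend to slightly negative $r$. For $n=1$ the set $M$ is finite, and all terms tangent to $M$ below are absent.

The next lemma combines the disc theorem with the classical extension of a conjugacy by iteration. It spares us from deciding whether $M$ is a standard sphere.

\begin{lemma}\label{lem:cone}
After replacing $W$ by $(W-T)\ln2/T$ for a suitable $T>0$, there is a diffeomorphism $G$ of $\R^n$ with $G(\theta,r+\ln2)=2G(\theta,r)$ for all $r\geq0$.
\end{lemma}

\begin{proof}
Let $B$ be a closed ball centred at $0$ whose interior contains $\{W\leq0\}$, and let $T=\max_BW$. Cut off the field $-\partial_r$ at slightly negative $r$, and let $F$ be the time-$T$ map of the resulting complete field. Then $F(B)\subset\operatorname{int}B$.

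Two orientation-preserving smooth embeddings of a closed $n$-ball in a connected oriented $n$-manifold without boundary differ by a compactly supported diffeomorphism \cite[Chapter 8, Theorems 1.3 and 3.1]{Hi}. Hence some diffeomorphism $\eta$ of $\R^n$, supported in $\operatorname{int}B$, makes $F_1=\eta\circ F$ equal to $x\mapsto x/2$ on $B$. An orbit of $F_1$ follows $F$ until it enters $B$, so every orbit enters $B$.

The maps $2^jF_1^j:F_1^{-j}(B)\to2^jB$ extend one another. They define a diffeomorphism $G$ of $\R^n$ with $G\circ F_1=G/2$. For $r\geq T$ we have $F_1(\theta,r+T)=(\theta,r)$, and thus $G(\theta,r+T)=2G(\theta,r)$.
\end{proof}

We make this replacement of $W$, which changes $L$ only by a constant factor. Choose a Riemannian metric on $M$. Let $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\nabla$ refer to the product metric on $M\times\R$. We shall obtain $\phi$ by smoothing $G\circ\Psi$, for a piecewise smooth map $\Psi$ of $M\times\R_0^+$. In the target of $\Psi$, the second coordinate is called $s$.

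We also fix the following objects.
\begin{itemize}
\item Finitely many charts $\zeta_\alpha$ covering $M$, each onto $\R^{n-1}$, and a subordinate partition of unity $\chi_\alpha$ with compact supports.
\item A smooth, radial, radially nonincreasing $b_0:\R^{n-1}\to[0,1]$, equal to $1$ for $\Vert y\Vert\leq1/2$ and to $0$ for $\Vert y\Vert\geq1$. We put $b_\alpha=b_0\circ\zeta_\alpha$, extended by zero.
\item Vector fields $Y_\alpha$ on $M$, obtained by cutting off the radial field $y\cdot\partial_y$ of the chart $\zeta_\alpha$ outside the unit ball and multiplying it by a small positive number. For some $c_0\in(0,1]$ they satisfy
\begin{equation}\label{Y}
|Y_\alpha|\leq1,\qquad|\nabla Y_\alpha|\leq1/4,\qquad-db_\alpha(Y_\alpha)\geq c_0|db_\alpha| .
\end{equation}
\end{itemize}
A constant is \emph{universal} if it depends only on these objects, on $G$ and on the metric of $M$. The symbol $\asymp$ means equality up to positive universal factors. By Lemma \ref{lem:cone} and compactness,
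\begin{equation}\label{cone}
\Vert DG(\theta,s)w\Vert\asymp e^s|w|\qquad(s\geq0).
\end{equation}
A vector $w\neq0$ is \emph{uniformly transverse} to a hypersurface with unit normal $\nu$ if $\langle\nu,w\rangle\geq c|w|$ for a universal $c>0$.

For $k\geq1$, a \emph{$k$-bump} is a function $b=b_0(k(\zeta_\alpha-y))$, extended by zero, where $y\in\zeta_\alpha(\supp\chi_\alpha)$. Join the map $y'\mapsto k(y'-y)$ to the identity through invertible affine maps, and cut off the generating field far away. This gives a diffeomorphism $\Theta$ of $M$, isotopic to the identity, with
\begin{equation}\label{magn}
b=b_\alpha\circ\Theta,\qquad |D\Theta\,w|\asymp k|w|\quad\text{on }\supp b .
\end{equation}
We call $\Theta$ the \emph{magnifier} of $b$.

\subsection{Layers}

\begin{definition}
Let $0<a\leq1$ and $Z\geq1$. A smooth $\psi:M\to\R_0^+$ is an $(a,Z)$-front if, in the coordinates $(\theta,z)$ with $z=r-\psi(\theta)$, every motion satisfies
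\begin{equation}\label{front}
\dot z\leq-a,\qquad|\dot\theta|\leq Z,\qquad|\nabla_tv|\leq Z|v|
\end{equation}
at almost all times at which $|z|\leq1$. Here $v=(v_\theta,v_z)$ is expressed in these coordinates, and the norm and the covariant derivative $\nabla_t$ are those of the product metric in $(\theta,z)$.

A layer over $\psi$ is a set $\{0\leq z\leq\vartheta(\theta)\}$, with $\vartheta$ smooth and $0<\vartheta\leq a$. A local diffeomorphism $\Psi$ from a layer into $M\times\R_0^+$, smooth up to the boundary, is tame if along every motion in the layer the coordinate $s$ of $\Psi(\xi)$ is nonincreasing and
\begin{equation}\label{tame}
e^{s(t_2)/2}|D\Psi\,v(t_2)|\leq Ce^{s(t_1)/2}|D\Psi\,v(t_1)|\qquad(t_1\leq t_2)
\end{equation}
with a universal constant $C$.
\end{definition}

We identify a front with its graph. A motion crosses fronts only downwards, and it spends at most one unit of time in a layer. For a tame map, \eqref{cone} gives
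\begin{equation}\label{gain}
\Vert D(G\circ\Psi)v(t_2)\Vert\leq Ce^{-(s(t_1)-s(t_2))/2}\Vert D(G\circ\Psi)v(t_1)\Vert
\end{equation}
with another universal $C$.

We need two kinds of tame maps. The first kind advances by a height $h$ that can be prescribed in advance.

\begin{lemma}\label{lem:bump}
Let $\psi$ be an $(a,Z)$-front, and let $b$ be a $k$-bump with $k\geq2Z/a$ and magnifier $\Theta$. Let $0<h\leq a/2$, $S\geq0$ and $\lambda\geq k$. For all sufficiently small $\eps>0$, the map
\[
\Psi(\theta,z)=(\Theta(\theta),S+\lambda z)
\]
is tame on the layer $0\leq z\leq hb(\theta)+\eps$.
\end{lemma}

\begin{proof}
Along a motion, $\dot s\leq-\lambda a$. Put $R=(k^2|v_\theta|^2+\lambda^2v_z^2)^{1/2}$. Since $\lambda\geq k$,
\[
\dot R\leq\lambda|\nabla_tv|\leq\lambda Z|v|\leq\lambda ZR/k\leq\lambda aR/2 .
\]
Thus $e^{s/2}R$ is nonincreasing. While $z>\eps$ we have $\theta\in\supp b$, and hence $R\asymp|D\Psi\,v|$ by \eqref{magn}. The remaining part of the motion, where $z\leq\eps$, lasts at most $\eps/a$. The logarithmic derivative of $|D\Psi\,v|$ is bounded independently of $\eps$. For small $\eps$, that part therefore contributes a factor of at most $2$ to \eqref{tame}.
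\end{proof}

The second kind fits a prescribed expanding family of hypersurfaces into a very thin layer.

\begin{lemma}\label{lem:thin}
Let $\psi$ be an $(a,Z)$-front, and let $E:M\times[0,1]\to M\times\R_0^+$ be a smooth embedding with $\partial_\sigma E=pN$, where $p$ is a positive function. Assume that $N=\partial_s+Y$ is a smooth field on the image of $E$, with $Y$ tangent to $M$, $|Y|\leq1$ and $|\nabla Y|\leq1/4$. Assume also that $N$ is uniformly transverse to all the hypersurfaces $E(M\times\{\sigma\})$. Then there is $\mu>0$ such that, for all sufficiently large $A$, the map
\[
\Psi(\theta,z)=E(\theta,\sigma(z)),\qquad\text{where }\sigma'=Ae^{\mu\sigma},\quad\sigma(0)=0,
\]
is tame on the layer $0\leq z\leq(1-e^{-\mu})/(\mu A)$, across which $\sigma$ runs from $0$ to $1$.
\end{lemma}

\begin{proof}
Let $g=e^s\langle\cdot,\cdot\rangle$. Its Lie derivative along $N$ satisfies
\[
(\mathcal L_Ng)(w,w)=e^s\big(|w|^2+2\langle\nabla_wY,w\rangle\big)\geq g(w,w)/2 .
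\]
On $M\times[0,1]$ put $\tilde g=E^*g$ and $P=\tilde g(\partial_\sigma,\partial_\sigma)$. For $w$ tangent to $M$, define the quadratic form
\[
q(w)=\min_{\tau\in\R}\tilde g(w+\tau\partial_\sigma,w+\tau\partial_\sigma).
\]
Let $\hat w$ be the image under $DE$ of the minimizing vector; it is orthogonal to $N$. Differentiating at the minimizer gives
\[
(\partial_\sigma q)(w)=(\mathcal L_{pN}g)(\hat w,\hat w)=p\,(\mathcal L_Ng)(\hat w,\hat w)>0\qquad(w\neq0),
\]
because the term $2\,dp(\hat w)\,g(N,\hat w)$ vanishes. By compactness there is $k_0>0$ with $P\geq k_0$ and $(\partial_\sigma q)(w)\geq2k_0|w|^2$.

Along a motion put $\omega=\sigma'(z)v_z$ and $Q=P\omega^2+q(v_\theta)$. We have $D\Psi\,v=DE(v_\theta,0)+\omega\,\partial_\sigma E$. The first summand is tangent to a hypersurface to which $\partial_\sigma E$ is uniformly transverse. Therefore
\begin{equation}\label{Qequiv}
Q\asymp e^s|D\Psi\,v|^2 .
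\end{equation}

Let $A\geq1$, so that $|v_z|\leq|\omega|$. By \eqref{front}, $\dot\sigma<0$ and $|\dot\sigma|\geq a\sigma'\geq aA$. Since $\sigma''=\mu\sigma'^2$,
\[
\dot\omega=-\mu|\dot\sigma|\omega+\sigma'\dot v_z,\qquad|\sigma'\dot v_z|\leq Z|\omega|+(Z/a)|\dot\sigma||v_\theta| .
\]
The terms of $\dot Q$ that contain $\dot\theta$ or $\nabla_tv_\theta$ are bounded by a multiple of $\omega^2+|v_\theta|^2$. Hence, for a constant $K$ independent of $\mu$, of $A$ and of the motion,
\[
\dot Q\leq-|\dot\sigma|\Big[(2\mu k_0-K)\omega^2+2k_0|v_\theta|^2-K|\omega||v_\theta|\Big]+K(\omega^2+|v_\theta|^2).
\]
Choose $\mu$ so large that the bracket is at least $k_0(\omega^2+|v_\theta|^2)$. Then $\dot Q\leq0$ as soon as $A\geq K/(ak_0)$, and \eqref{Qequiv} gives \eqref{tame}. The non-universal numbers $k_0$ and $K$ affect only the choice of $\mu$ and $A$. Finally, $\dot s+p|\dot\sigma|$ is bounded independently of $A$, so $\dot s<0$ for large $A$.
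\end{proof}

Adjacent layers meet along creases, which are removed as follows.

\begin{lemma}\label{lem:glue}
Let $\Psi_-$ and $\Psi_+$ be local diffeomorphisms defined just below and just above a front, smooth up to the front. Suppose that they agree on the front and embed it in $M\times\R_0^+$. Orient the unit normal $\nu$ of its image by $\langle\nu,\partial_z\Psi_-\rangle>0$, and assume that $w=\partial_z\Psi_+-\partial_z\Psi_-$ is uniformly transverse to that image.

Then, for all sufficiently small $\eps>0$, the map formed by $G\circ\Psi_\pm$ can be changed on $|z|<\eps$, by at most $1$ in norm, into a local diffeomorphism $\phi$ such that
\[
\Vert D\phi\,v(t_2)\Vert\leq C\Vert D\phi\,v(t_1)\Vert\qquad(t_1\leq t_2)
\]
for every motion in $|z|\leq\eps$, with a universal $C$.
\end{lemma}

\begin{proof}
On the front put $A_\tau v=D\Psi_-v+\tau v_zw$ for $0\leq\tau\leq1$. Then
\[
|A_\tau v|\geq|\langle\nu,A_\tau v\rangle|=\big(\langle\nu,\partial_z\Psi_-\rangle+\tau\langle\nu,w\rangle\big)|v_z|\geq c\tau|w||v_z| ,
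\]
and consequently
\begin{equation}\label{mono}
|A_{\tau'}v|\leq(1+1/c)|A_\tau v|\qquad(0\leq\tau'\leq\tau\leq1).
\end{equation}
Taking $\tau'=0$ shows that every $A_\tau$ is invertible. By \eqref{cone}, the maps $\hat A_\tau(\theta)=DG\,A_\tau$ satisfy \eqref{mono} in the Euclidean norm, with a universal constant.

Extend $H_\pm=G\circ\Psi_\pm$ smoothly across $z=0$, and write $H_+-H_-=zJ$ with $J$ smooth. Take a smooth convex $\chi$ with $\chi(z)=0$ for $z\leq-1$ and $\chi(z)=z$ for $z\geq1$. On $|z|\leq\eps$ define
\[
\phi=H_-+\eps\chi(z/\eps)J .
\]
This joins $H_-$ and $H_+$ smoothly and differs from them by $O(\eps)$. Moreover,
\[
D\phi(\theta,z)=\hat A_\tau(\theta)+O(\eps),\qquad\tau=\chi'(z/\eps).
\]
The maps $\hat A_\tau(\theta)$ form a compact family of isomorphisms, so $\phi$ is a local diffeomorphism for small $\eps$.

A motion stays in $|z|\leq\eps$ for a time $O(\eps)$. During that time $\theta$ moves by $O(\eps)$, and $v$ departs from parallel transport by $O(\eps)|v|$. These errors change $\Vert\hat A_\tau v\Vert$ by a factor $1+O(\eps)$, uniformly in $\tau$ and in the motion. Since $\tau$ is nonincreasing in time, \eqref{mono} completes the proof.
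\end{proof}

\subsection{The change of coordinates}
The three lemmas combine into the following result.

\begin{theorem}\label{thm:geo}
There are a diffeomorphism $\phi$ of $\R^n$ and a number $r_*$ with the following property. For every $\kappa>0$ there is $C_\kappa\geq1$ such that every motion in $\{W\geq r_*\}$ satisfies
\[
\Vert D\phi(\xi(t_2))v(t_2)\Vert\leq C_\kappa e^{-\kappa(t_2-t_1)}\Vert D\phi(\xi(t_1))v(t_1)\Vert\qquad(t_1\leq t_2).
\]
\end{theorem}

\begin{proof}
After the replacement in Lemma \ref{lem:cone} we can take $r_*=0$. Start with $\Psi$ equal to the identity on $\{W\leq0\}$.

\emph{One step.} Suppose that $\Psi$ has been defined up to a front $\psi$, on which
\begin{equation}\label{state}
\Psi(\theta,\psi(\theta))=(\Theta_0(\theta),S),
\end{equation}
with $S$ constant and $\Theta_0$ a diffeomorphism isotopic to the identity. Let $b$ be a $k$-bump with magnifier $\Theta$, so that $b=b_\alpha\circ\Theta$. Assume that $\psi$ and $\psi+hb$, and their translates by small positive constants, are $(a,Z)$-fronts, where $k\geq2Z/a$ and $0<h\leq a/2$. The $j$-th step adds three layers.

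(i) Choose an isotopy $\Theta_\sigma$ from $\Theta_0$ to $\Theta$, with generating field $X_\sigma$, and put $E(\theta,\sigma)=(\Theta_\sigma(\theta),S+\ell\sigma)$. Then $\partial_\sigma E=\ell N$, where $N=\partial_s+\ell^{-1}X_{(s-S)/\ell}$. Take $\ell\geq2j+1$ so large that the bounds on $Y$ in Lemma \ref{lem:thin} hold. Since $\langle\partial_s,N\rangle\geq|N|/\sqrt2$, that lemma provides the first layer.

(ii) Apply Lemma \ref{lem:bump} over the top of the first layer, with $S+\ell$ in place of $S$. The top of this second layer is mapped onto the graph $s=S'+\Lambda b_\alpha$, where $\Lambda=\lambda h$ and $S'$ is a constant.

(iii) Consider the graphs
\[
\Gamma_\sigma:\quad s=S'+(1-\sigma)\Lambda b_\alpha+\sigma(\Lambda+1),\qquad0\leq\sigma\leq1 .
\]
They rise with speed at least $1$ as $\sigma$ increases. Let $N=\partial_s+Y_\alpha$. By \eqref{Y}, the conormal $\varpi=ds-(1-\sigma)\Lambda\,db_\alpha$ of $\Gamma_\sigma$ satisfies
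\[
\varpi(N)\geq1+c_0(1-\sigma)\Lambda|db_\alpha|\geq c_0|\varpi|\geq c_0|\varpi||N|/\sqrt2 .
\]
Thus $N$ is uniformly transverse to every $\Gamma_\sigma$, however large $\Lambda$ is. Let $E(\theta,\sigma)$ be the point at which the $N$-orbit of $(\Theta(\theta),S'+\Lambda b(\theta))$ meets $\Gamma_\sigma$. Then $E$ is an embedding and $\partial_\sigma E$ is a positive multiple of $N$. Lemma \ref{lem:thin} provides the third layer. The $M$-components of $E(\cdot,\sigma)$ form an isotopy, and $s$ is constant on $\Gamma_1$. Hence \eqref{state} holds again at the top.

On the bottom of each layer, $\partial_z\Psi_+$ equals $ApN$ or $\lambda\partial_s$, and is uniformly transverse to the image of the bottom. The parameter $A$ or $\lambda$ is chosen after the map $\Psi_-$ underneath has been fixed. We take it so large that $\partial_z\Psi_+-\partial_z\Psi_-$ is uniformly transverse as well, with half the constant. Lemma \ref{lem:glue} then applies at all three creases.

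Altogether, the step replaces $\psi$ by $\psi+hb$ plus a positive constant, which can be made as small as we wish. It increases $S$ by at least $1$. The conditions on $k$ and $h$ do not involve the part of $\Psi$ already constructed.

\emph{Exhausting the state space.} For $i=0,1,2,\dots$ the function $L$ is bounded on $\{0\leq r\leq i+3\}$. We can therefore choose $a_i$, $Z_i$ and a decreasing sequence $\eta_i\in(0,1/4]$ such that every smooth $\psi\geq0$ within $3\eta_i$, in $C^2$, of a constant in $[i,i+1]$ is an $(a_i,Z_i)$-front. Indeed, $\dot z=\dot r-d\psi(\dot\theta)$ is uniformly negative when $\eta_i$ is small, and the coordinates $(\theta,z)$ obey uniform $C^2$ bounds.

Stage $i$ starts from a front with $\Vert\psi-i\Vert_{C^2}\leq\eta_i$; stage $0$ starts from $\psi=0$. Put $\Delta=i+1-\psi>0$. There is a finite sum $B=\sum_lh_lb^l$ of $k$-bumps, with $k\geq2Z_i/a_i$ and $h_l>0$, such that
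\[
\Vert\Delta-B\Vert_{C^2}\leq\eta_{i+1}/2 .
\]
To find it, convolve each $\chi_\alpha\Delta$, in its chart, with $k^{n-1}b_0(k\,\cdot)/\int b_0$ for a large $k$. Then replace the convolution by a Riemann sum. Both approximations converge in $C^2$.

Choose an integer $J$ with $h_l/J\leq a_i/2$ for all $l$ and $\sum_lh_l\Vert b^l\Vert_{C^2}\leq J\eta_i$. Perform one step for each bump $(h_l/J)b^l$, and run through this list $J$ times. Keep the sum of all the added constants below $\eta_{i+1}/2$. Every surface that occurs is within $2\eta_i$ of $\psi+\tau\Delta$ for some $\tau\in[0,1]$. Since $\psi+\tau\Delta-(i+\tau)=(1-\tau)(\psi-i)$, it is within $3\eta_i$ of $i+\tau$. It is thus an $(a_i,Z_i)$-front, and all the steps are legitimate. The last front is within $\eta_{i+1}$ of $i+1$, so stage $i+1$ can begin.

The layers form a locally finite cover of $\{r\geq0\}$. Smooth $G\circ\Psi$ at each crease by Lemma \ref{lem:glue}. Choose the smoothing zones pairwise disjoint, and so thin that $s$ still varies by at least $2j$ across the untouched part of layer (i) of step $j$. The result $\phi$ is a local diffeomorphism of $\R^n$. It is proper, because $S\to\infty$ and smoothing moves values by at most $1$. It is therefore a covering map of $\R^n$, and hence a diffeomorphism.

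\emph{The estimate.} Suppose that during $[t_1,t_2]$ a motion completely crosses the three layers of exactly $J_0\geq0$ steps. Then $t_2-t_1\leq3(J_0+2)$. The motion splits into at most $6J_0+13$ pieces, each lying in a smoothing zone or in the untouched part of a layer. By Lemma \ref{lem:glue} and \eqref{gain}, each piece multiplies $\Vert D\phi\,v\Vert$ by at most a universal $C\geq1$. Each completely crossed step $j$ contributes a further factor $e^{-j}$. These indices $j\geq1$ are distinct, so the total factor is at most
\[
C^{6J_0+13}e^{-J_0^2/2}\leq C_\kappa e^{-3\kappa(J_0+2)}\leq C_\kappa e^{-\kappa(t_2-t_1)},
\]
with $C_\kappa$ independent of $J_0$.
\end{proof}

\section{Characterizations of Incremental Stability}

We pass through a condition that mentions no special metric. A forward complete system with compact $\U$ has \emph{property (C)} if, for every compact $K\subset\R^n$:
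\begin{itemize}
\item[(C1)] $\mathcal R(K)$ is bounded;
\item[(C2)] $\Vert\xi_{x\upsilon}(t)-\xi_{x'\upsilon}(t)\Vert\to0$ as $t\to\infty$, uniformly in $x,x'\in K$ and $\upsilon\in\mathcal U$.
\end{itemize}
Property (C) is preserved by diffeomorphisms. It implies that for every compact $K$ and $\eps>0$ there is $C$ with
\begin{equation}\label{compact}
\Vert\xi_{x\upsilon}(t)-\xi_{x'\upsilon}(t)\Vert\leq\max\{\eps,\,Ce^{-t}\Vert x-x'\Vert\}
\end{equation}
for all $x,x'\in K$, $t\geq0$ and $\upsilon\in\mathcal U$. Indeed, (C2) covers large times, and (C1) with Gronwall's inequality covers the rest.

The first part of the next lemma adapts the contraction argument for sets that is familiar from iterated function systems \cite{Hu}.

\begin{lemma}\label{lem:C}
Let $\U$ be compact.
\begin{itemize}
\item[(a)] If $\Sigma$ is $\delta_\exists$-GAS with an admissible metric, then it has property (C).
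\item[(b)] $\Sigma$ is uniformly convergent if and only if it has property (C).
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\mathbf e(A,B)=\sup_{x\in A}\dd(x,B)$. This function obeys the triangle inequality, and \eqref{GAS} gives $\mathbf e(\mathcal R_t(A),\mathcal R_t(B))\leq\beta(\mathbf e(A,B),t)$. Fix a compact $K$ and $\eps>0$, and write $K_t=\mathcal R_t(K)$. Choose $T>0$ with $\beta(\eps,T)\leq\eps/2$. By (F1), $\mathbf e(K_T,K)$ is finite. Hence there is $t_0$ with $\mathbf e(K_{t+T},K_t)\leq\eps/2$ for all $t\geq t_0$. For such $t$, induction gives $\mathbf e(K_{t+jT},K_t)\leq\eps$ for all $j$, since
\[
\mathbf e(K_{t+(j+1)T},K_t)\leq\beta\big(\mathbf e(K_{t+jT},K_t),T\big)+\eps/2 .
\]
So $\mathcal R(K)$ lies within $\eps$ of the relatively compact set $\bigcup_{t\leq t_0+T}K_t$. As $\eps$ is arbitrary, $\mathcal R(K)$ is totally bounded. By admissibility its closure is compact, which proves (C1). On that closure $\dd$ is uniformly equivalent to the Euclidean metric, so \eqref{GAS} gives (C2).

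(b) Let $\Sigma$ be uniformly convergent. Consider the countably many piecewise constant inputs on intervals $[0,T]$, with $T$ and the switching times rational, and with values in a fixed countable dense subset of $\U$. Concatenate all of them into one input $\upsilon_*$, taken constant for negative times. Let $\bar\xi$ be its bounded trajectory, and put $\rho=\Vert\bar\xi\Vert_\infty+\max_{x\in K}\Vert x\Vert$. Each input $\upsilon$ of the list is a time shift of a piece of $\upsilon_*$. Therefore, on its interval and for $x,x'\in K$,
\[
\Vert\xi_{x\upsilon}(t)\Vert\leq\Vert\bar\xi\Vert_\infty+\beta_{\upsilon_*}(\rho,0),\qquad
\Vert\xi_{x\upsilon}(t)-\xi_{x'\upsilon}(t)\Vert\leq2\beta_{\upsilon_*}(\rho,t).
\]
On $[0,T]$, any input is an almost everywhere limit of inputs from the list. The trajectories then converge, by dominated convergence and Gronwall's inequality. Both bounds thus hold for all inputs, and (C) follows.

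Conversely, assume (C) and fix $\upsilon$. The trajectories that start from $0$ at the times $-1,-2,\dots$ remain in the compact set $\overline{\mathcal R(\{0\})}$. By (C2) they converge, locally uniformly, to a bounded trajectory $\bar\xi$ on $\R$. Applying \eqref{compact} to closed $\rho$-neighbourhoods of $\overline{\mathcal R(\{0\})}$ verifies \eqref{KL} for the distances to $\bar\xi$, for all initial times.
\end{proof}

A forward complete system with compact input set is \emph{ultimately bounded} if (C1) holds and there is a closed ball $B$ such that, for every compact $K$, $\mathcal R_t(K)\subseteq B$ for all large $t$. Property (C) implies this: take a ball containing the $1$-neighbourhood of $\mathcal R(\{0\})$. Given a diffeomorphism $\phi$, we denote the transition maps in the new coordinates by $\Phi_{t\upsilon}$, so that $\Phi_{t\upsilon}(\phi(x))=\phi(\xi_{x\upsilon}(t))$.

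\begin{lemma}\label{lem:far}
Suppose that $\Sigma_\D$ is ultimately bounded for every compact $\D\subseteq\U$. Then there are a diffeomorphism $\phi$ of $\R^n$, constants $C_\kappa$ for $\kappa>0$, and compact sets $K_\D\subset\R^n$ such that
\[
\lip\Phi_{t\upsilon}(\phi(x))\leq C_\kappa e^{-\kappa t}
\]
whenever $\upsilon$ takes values in $\D$ and $\xi_{x\upsilon}(\tau)\notin K_\D$ for all $\tau\in[0,t)$.
\end{lemma}

\begin{proof}
Fix $u_0\in\U$ and let $\D_k=\{u\in\U\mid\Vert u-u_0\Vert\leq k\}$ for $k\geq1$. For $\Sigma_{\D_k}$, the set $\mathcal A_k=\overline{\mathcal R(B)}$ is compact and forward invariant. Along trajectories starting in a given compact set, the distance to $\mathcal A_k$ grows at most exponentially, by Gronwall's inequality, and vanishes after a common time. Hence \eqref{KL} holds for this distance, and (F2) gives a function $V_k$.

We merge these functions into one. Choose $p_k>\max_{\Vert x\Vert\leq k}V_k(x)$. Choose $p_k'>p_k$ with $V_k<p_k'$ on $\{V_{k+1}\leq p_{k+1}\}$. The bounded shells $S_k=\{p_k<V_k<p'_k\}$ cover $\{V_1>p_1\}$: for $x$ in this set, take the largest $k$ with $V_k(x)>p_k$. Let $\rho_k$ be smooth, equal to $0$ up to $p_k$ and to $1$ from $p'_k$ on, with positive derivative in between. The locally finite sum $W=\sum_k\rho_k\circ V_k$ is smooth and radially unbounded.

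Let $u\in\D_j$, and let $x$ lie outside $\{V_1\leq p_1\}\cup S_1\cup\dots\cup S_{j-1}$. Then every term of $\frac{\partial W}{\partial x}f(x,u)$ is nonpositive and at least one is negative. After subtracting a constant from $W$, we obtain levels $\min W<0=r_1<r_2<\cdots$, tending to infinity, with
\[
\tfrac{\partial W}{\partial x}f(x,u)<0\qquad\text{for }W(x)\geq r_j,\ u\in\D_j .
\]
On $\{r_j\leq W<r_{j+1}\}$ let $L\geq1$ be a constant with two properties. It bounds $\Vert f\Vert$ and $1/|\frac{\partial W}{\partial x}f|$ on $\{r_j\leq W\leq r_{j+1}\}\times\D_j$. It is also a Lipschitz constant of $f(\cdot,u)$ on $\{W\leq r_{j+1}+1\}$ for all $u\in\D_j$. Put $L=1$ on $\{W<0\}$. Let $\phi$, $r_*$ and $C_\kappa$ be given by Theorem \ref{thm:geo}. Given $\D$, choose $j$ with $\D\subseteq\D_j$ and put $K_\D=\{W\leq\max\{r_j,r_*\}\}$.

Let $x$, $\upsilon$ and $t$ be as in the statement; the case $t=0$ is trivial. Choose $x_l\to x$ along which the limit superior defining $\lip\Phi_{t\upsilon}(\phi(x))$ is attained. The curves $(\xi_{x_l\upsilon}-\xi_{x\upsilon})/\Vert x_l-x\Vert$ are uniformly bounded and uniformly Lipschitz on $[0,t]$. A subsequence converges to a curve $v$ with $\Vert v(0)\Vert=1$ and $\Vert\dot v\Vert\leq L(\xi_{x\upsilon})\Vert v\Vert$ almost everywhere. Thus $(\xi_{x\upsilon},v)$ is a motion in $\{W\geq r_*\}$, and
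\[
\lip\Phi_{t\upsilon}(\phi(x))=\frac{\Vert D\phi(\xi_{x\upsilon}(t))v(t)\Vert}{\Vert D\phi(x)v(0)\Vert}\leq C_\kappa e^{-\kappa t}.\qedhere
\]
\end{proof}

We come to the main result. It is stated for a closed input set, because a single change of coordinates serves all input amplitudes. For compact $\U$, one may simply read $\Sigma$ for $\Sigma_\D$.

\begin{theorem}\label{thm:main}
For a control system $\Sigma$ of any dimension, the following are equivalent:
\begin{itemize}
\item[(1)] For every compact $\D\subseteq\U$, the system $\Sigma_\D$ is $\delta_\exists$-GAS with some admissible metric.
\item[(2)] $\Sigma$ is uniformly convergent.
\item[(3)] There is a diffeomorphism $\phi$ of $\R^n$ such that, for every compact $\D\subseteq\U$, the system $\Sigma_\D$ is $\delta$-GAS in the coordinates $\phi$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (3) implies (1), with the metric $\dd_\phi$. Lemma \ref{lem:C} shows that (1) implies (2), and that (2) gives property (C) for every $\Sigma_\D$. It remains to derive (3) from this property.

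Take $\phi$ from Lemma \ref{lem:far}, and fix $\D$ and $\rho,\eps>0$. Let $\Vert y-y'\Vert\leq\rho$, let $\upsilon$ take values in $\D$, and let $I$ be the segment from $y$ to $y'$. Let $t_0\in[0,\infty]$ be the first time at which $\Phi_{t\upsilon}(I)$ meets $\phi(K_\D)$. Lemma \ref{lem:far} with $\kappa=1$ gives
\[
\diam\Phi_{t\upsilon}(I)\leq C_1e^{-t}\Vert y-y'\Vert\qquad\text{for finite }t\leq t_0 .
\]
If $t_0<\infty$, then $\Phi_{t_0\upsilon}(I)$ lies in the closed $C_1\rho$-neighbourhood of $\phi(K_\D)$. This compact set does not depend on $y$, $y'$ or $\upsilon$. Apply \eqref{compact} to it, for the transformed system, starting at time $t_0$. We find $C\geq1$, depending only on $\D$, $\rho$ and $\eps$, with
\[
\Vert\Phi_{t\upsilon}(y)-\Phi_{t\upsilon}(y')\Vert\leq\max\{\eps,\,CC_1e^{-t}\Vert y-y'\Vert\}\qquad\text{for all }t\geq0 .
\]
This is \eqref{KL}, and (3) follows.
\end{proof}

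\begin{remark}
Let $\U$ be compact. If the origin is globally asymptotically stable, uniformly in the input, then (2) holds with $\bar\xi=0$. Every such system is therefore $\delta$-GAS in suitable coordinates. In contrast with \cite{GSW,KS}, the change of coordinates is a diffeomorphism also at the equilibrium, in every dimension; on the other hand, no exponential rate is asserted.
\end{remark}

\begin{remark}
For compact $\U$ and a continuous metric $\dd$, it is proved in \cite[Theorem 1.10]{ZM} that a forward complete system is $\delta_\exists$-GAS with $\dd$ exactly when it has a smooth Lyapunov function $V(x,x')$ that lies between two $\mathcal K_\infty$ functions of $\dd(x,x')$ and decays exponentially along pairs of trajectories. By Theorem \ref{thm:main}, such a function exists for some admissible metric if and only if one exists for the Euclidean metric in some smooth coordinates.
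\end{remark}

The same coordinates preserve exponential rates. Statement (1) below covers contraction \cite{LS} in a complete Riemannian metric. No global comparison of that metric with the Euclidean one is required.

\begin{theorem}\label{thm:exp}
Let $\Sigma$ be forward complete, let $\U$ be compact, and let $\kappa>0$. The following are equivalent, each inequality being required for all $t\geq0$ and $\upsilon\in\mathcal U$:
\begin{itemize}
\item[(1)] Some admissible metric $\dd$, bi-Lipschitz equivalent to the Euclidean metric on each compact set, satisfies $\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))\leq e^{-\kappa t}\dd(x,x')$ for all $x,x'$.
\item[(2)] For each compact $K$, the set $\mathcal R(K)$ is bounded and there is $C_K$ with $\Vert\xi_{x\upsilon}(t)-\xi_{x'\upsilon}(t)\Vert\leq C_Ke^{-\kappa t}\Vert x-x'\Vert$ for all $x,x'\in K$.
\item[(3)] There are a diffeomorphism $\phi$ of $\R^n$ and a constant $C$ with
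\[
\Vert\phi(\xi_{x\upsilon}(t))-\phi(\xi_{x'\upsilon}(t))\Vert\leq Ce^{-\kappa t}\Vert\phi(x)-\phi(x')\Vert\qquad\text{for all }x,x'\in\R^n.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume (1). By Lemma \ref{lem:C}(a) the set $\mathcal R(K)$ is bounded. Comparing the two metrics on its closure gives (2).

Assume (2). Then (C) holds, and we take $\phi$ from Lemma \ref{lem:far}. Apply (2) to a compact neighbourhood of $K_\U$. Since $\phi$ is bi-Lipschitz on compact sets, there is $C'\geq1$ with $\lip\Phi_{t\upsilon}\leq C'e^{-\kappa t}$ on $\phi(K_\U)$. Split an arbitrary trajectory at its first visit to $K_\U$. As $\lip$ is submultiplicative under composition, $\lip\Phi_{t\upsilon}\leq C'C_\kappa e^{-\kappa t}$ on all of $\R^n$. This gives (3).

Assume (3), and put $\dd(x,x')=\sup_{t\geq0,\,\upsilon\in\mathcal U}e^{\kappa t}\dd_\phi(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))$. This metric satisfies $\dd_\phi\leq\dd\leq C\dd_\phi$, and concatenation of inputs gives the inequality in (1).
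\end{proof}

The overshoot $C$ in (3) cannot in general be taken equal to $1$. For $f(x,u)=A(u)x$, linearizing such an estimate at the origin would produce a common quadratic Lyapunov function. Uniformly exponentially stable switched linear systems need not have one \cite{DM}.

\section{Systems That Need a Non-Euclidean Metric}

\subsection{Incremental input-to-state stability}
The analogue of Theorem \ref{thm:main} for $\delta_\exists$-ISS is false, for a topological reason. Two small linked loops must be close to each other in Euclidean space, but not in a general metric. The chains of circles below are borrowed from Antoine's necklace. Linking was used by Semmes \cite{Se} to rule out good parametrizations of metric spaces.

\begin{theorem}\label{thm:iss}
For every $n\geq4$ there are a smooth, forward complete system $\dot\xi=-\xi+\upsilon\,g(\xi)$ on $\R^n$, with $\U=[-1,1]$, and an admissible metric $\dd$ such that:
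\begin{itemize}
\item[(1)] $\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon'}(t))\leq e^{-t}\dd(x,x')+\Vert\upsilon-\upsilon'\Vert_\infty$ for all $t\geq0$, all $x,x'$ and all $\upsilon,\upsilon'$;
\item[(2)] there is no homeomorphism $\phi$ of $\R^n$ for which the system is $\delta$-ISS in the coordinates $\phi$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The system.} For $k\geq1$ and $0\leq i\leq8^k$, let $O_{ki}\subset\R^3$ be the circle with centre $o_{ki}=(i8^{-k},2^{-k},0)$ and radius $\frac348^{-k}$. Its plane is parallel to the first and second axes for even $i$, and to the first and third axes for odd $i$. The circles are disjoint, and $O_{ki}$ has linking number $\pm1$ with $O_{k,i+1}$.

Surround each circle by a closed inner tube, contained in the interior of a closed outer tube. Choose the outer tubes pairwise disjoint and within distance $8^{-k}$ of $o_{ki}$. The tubes of the $k$-th chain lie in the slab $\{\theta\in\R^3\mid|\theta_2-2^{-k}|\leq8^{-k}\}$, and these slabs are pairwise disjoint. Let $X_k$ be a smooth field supported in the inner tubes of the $k$-th chain, for which every $O_{ki}$ is a periodic orbit of period $1$.

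Let $\chi\geq0$ be smooth, supported in $(0,1)$, with integral $1$. Write $x=(p,q,w)\in\R^3\times\R\times\R^{n-4}$. Put
\[
g_k(x)=\big(\chi(\ln q-k^2)\,q\,X_k(p/q),\,0,\,0\big)\quad\text{for }q>0,
\]
and $g_k(x)=0$ for $q\leq0$. The sum $g=\sum_kg_k$ is locally finite, hence smooth. For $q>0$ and $\theta=p/q$ the system reads
\begin{equation}\label{theta}
\dot\theta=\upsilon\sum_k\chi(\ln q-k^2)X_k(\theta),\qquad\dot q=-q,\qquad\dot w=-w .
\end{equation}
Thus $\theta$ either is constant or stays in one inner tube, and the system is forward complete.

\emph{Proof of (1).} For $l\geq1$, let $\xi^l$ denote the trajectories of the system in which $g$ is replaced by $\sum_{k<l}g_k$. This sum is bounded and globally Lipschitz. It vanishes outside $\{1\leq q\leq e^{l^2}\}$, where a trajectory spends a time of at most $l^2$. Gronwall's inequality gives $C_l\geq1$ with
\[
\Vert\xi^l_{y\upsilon}(t)-\xi^l_{y'\upsilon'}(t)\Vert\leq C_l\big(e^{-t}\Vert y-y'\Vert+\Vert\upsilon-\upsilon'\Vert_\infty\big).
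\]
The metric $\dd_l(y,y')=\sup_{t\geq0,\,\upsilon}e^t\Vert\xi^l_{y\upsilon}(t)-\xi^l_{y'\upsilon}(t)\Vert$ lies between $\Vert y-y'\Vert$ and $C_l\Vert y-y'\Vert$. By the triangle inequality through $\xi^l_{y'\upsilon}(t)$,
\begin{equation}\label{dl}
\dd_l(\xi^l_{y\upsilon}(t),\xi^l_{y'\upsilon'}(t))\leq e^{-t}\dd_l(y,y')+C_l^2\Vert\upsilon-\upsilon'\Vert_\infty .
\end{equation}

Define $\pi_l:\R^3\to\R^3$ as follows. On the outer tube of $O_{ki}$, for $k\geq l$, put $\pi_l(\theta)=\theta+\zeta(\theta)(o_{ki}-\theta)$. Here $\zeta$ is continuous, takes values in $[0,1]$, equals $1$ on the inner tube and vanishes on the boundary of the outer tube. Elsewhere put $\pi_l(\theta)=\theta$. The displacement on the $k$-th chain is at most $8^{-k}$, so $\pi_l$ is continuous. It maps each slab into itself.

Let $P_l(p,q,w)=(q\pi_l(p/q),q,w)$ for $q>0$, and $P_l(x)=x$ for $q\leq0$. Then $\Vert P_l(x)-x\Vert\leq8^{-l}|q|$, and $P_l$ is continuous. We claim that
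\begin{equation}\label{semi}
P_l(\xi_{x\upsilon}(t))=\xi^l_{P_l(x)\upsilon}(t).
\end{equation}
Suppose that $q>0$ and that $\theta$ lies in a slab with $k\geq l$. Then $\pi_l(\theta(t))$ is a constant point of that slab, and both sides equal $e^{-t}P_l(x)$. In every other case $P_l$ is the identity along the trajectory, and the discarded fields $g_k$ vanish along it. This proves \eqref{semi}. Now set
\[
\dd(x,x')=\sum_{l\geq1}2^{-l}C_l^{-2}\,\dd_l(P_l(x),P_l(x')).
\]
The series converges uniformly on bounded sets. It separates points, because $P_l(x)\to x$. Moreover $\dd(\cdot,0)$ is radially unbounded, because $\Vert P_1(x)\Vert\geq\frac78\Vert x\Vert$. Hence $\dd$ is an admissible metric, and \eqref{dl} and \eqref{semi} give (1).

\emph{Proof of (2).} Suppose that \eqref{ISS} holds with $\dd_\phi$, and put $\Gamma=\gamma(1)$. Consider the loops
\[
O_{ki}(q,w)=\{(q\theta,q,w)\mid\theta\in O_{ki}\},\qquad0<q\leq e^{k^2},\quad w\in\R^{n-4}.
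\]
By \eqref{theta}, all points of such a loop are reached at the same time, from one initial state with $q$-coordinate $e^{k^2+1}$, under constant inputs in $[0,1]$. Therefore
\begin{equation}\label{loop}
\diam\phi(O_{ki}(q,w))\leq\Gamma .
\end{equation}

Pick $\theta^k\in O_{k0}$ and put $x^k=e^{k^2-1}(\theta^k,1,0)$. Let $B_{ki}$ be the closed $\dd_\phi$-ball of radius $(i+1)\Gamma$ about $x^k$. It is homeomorphic to a Euclidean ball. We claim that, for large $k$ and all $i\leq8^k$,
\begin{equation}\label{ball}
B_{ki}\subseteq\{0<q<e^{k^2},\ \Vert p/q-\theta^k\Vert<1/2\}.
\end{equation}
Choose $T$ with $\beta(2,T)\leq1$. Divide a segment, in the coordinates $\phi$, into pieces of length at most $2$. This shows that under zero input a distance of at most $2^j$, $j\geq1$, becomes at most $2^{j-1}$ after time $T$. The diameter of $B_{ki}$ is thus reduced to $1$ in a time $O(k)$. At time $k^2-1$ it is at most $\beta(1,k^2-O(k))$, which tends to zero. At that time the image of $B_{ki}$ is $e^{1-k^2}B_{ki}$. It contains the point $(\theta^k,1,0)$, which stays in a compact set. Since $\phi^{-1}$ is uniformly continuous on compact sets, the Euclidean diameter of the image also tends to zero. This proves \eqref{ball}.

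Fix such a $k$. We show by induction on $i\leq8^k$ that $B_{ki}$ contains one of the loops $O_{ki}(q,w)$. For $i=0$ this follows from \eqref{loop}. Suppose that it holds for some $i<8^k$. The loop is null-homotopic in $B_{ki}$. By \eqref{ball} we may compose the homotopy with $x\mapsto p/q$, which yields a null-homotopy of $O_{ki}$ in $\R^3$. By linking, this null-homotopy meets $O_{k,i+1}$. Hence $B_{ki}$ meets a loop $O_{k,i+1}(q',w')$ with $0<q'<e^{k^2}$. By \eqref{loop}, $B_{k,i+1}$ contains that loop.

For $i=8^k$, inclusion \eqref{ball} now places $O_{k,8^k}$ within distance $1/2$ of $\theta^k$. But the distance between $O_{k,8^k}$ and $O_{k0}$ is at least $1-\frac32 8^{-k}>1/2$, a contradiction.
\end{proof}

We do not know whether such examples exist for $n\leq3$, or with a Riemannian metric $\dd$.

\subsection{Incomplete metrics and unbounded inputs}
Completeness cannot be dropped from Theorem \ref{thm:main}. The system $\dot\xi=1$ is $\delta_\exists$-GAS with the metric $|e^{-x}-e^{-x'}|$, and it has no bounded trajectory.

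Nor can the theorem be made uniform over an unbounded input set. The following example uses large inputs to force a symmetry of the metric, as Duvall and Sontag \cite{DS} do for additive inputs. On the upper half-plane, which is diffeomorphic to $\R^2$, consider
\[
\dot z=\tfrac{\mathrm i}{2}(1+z^2)+u_1+u_2z,\qquad u\in\U=\R^2 .
\]
The proper function $V=(1+|z|^2)/(2\operatorname{Im}z)\geq1$ satisfies $\dot V\leq(|u_1|+|u_2|)V$, so the system is forward complete. A nonzero variation $v$ satisfies $\frac d{dt}\ln(|v|/\operatorname{Im}z)=-V\leq-1$. The system is therefore $\delta_\exists$-GAS with the hyperbolic distance $\dd$, uniformly over all inputs.

Suppose that \eqref{GAS} held with $\dd_\phi$, for a homeomorphism $\phi$ onto $\R^2$. Apply the constant input $ju$ for a time $1/j$ and let $j\to\infty$. We obtain
\[
\dd_\phi(az+b,az'+b)\leq\beta(\dd_\phi(z,z'),0)\qquad(a>0,\ b\in\R).
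\]
The maps $z\mapsto az+b$ form a transitive group of isometries of $\dd$. Compare any pair of points with an isometric pair containing $\mathrm i$. This gives $C,c>0$ such that $\dd\leq1$ implies $\dd_\phi\leq C$, and $\dd\geq1$ implies $\dd_\phi\geq c$. The points $2j+\mathrm i$, $1\leq j\leq J$, are $1$-separated for $\dd$ and lie within $\dd$-distance $O(\ln J)$ of $\mathrm i$. Their images under $\phi$ are then $J$ points, $c$-separated, in a disc of radius $O(\ln J)$. This is impossible for large $J$.

\end{document}
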